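# A Fisher Information Threshold for Lossless Data-Free Pruning of Square Spiked Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Pruning Theorem of Berlyand, Sandier, Shmalo and Zhang can be improved by low-rank rules that see only the matrix being pruned. The layer is an $N\times N$ matrix $W=R+S$. Here $R$ has centered i.i.d. entries of variance $1/N$, and $S$ is deterministic with fixed spikes $\sigma_1>\dots>\sigma_r$. The singular vectors of $S$ and the input of the layer are delocalized.

Marchenko–Pastur pruning needs a classification confidence threshold whose normalized constant is at least $1$. We show that the constant can be made zero, with a rank that grows arbitrarily slowly, if the normalized entries of $R$ are non-Gaussian with Fisher information $J$ and $\sigma_r^2\ge (J+1)/(J(J-1))$. For a class of smooth densities this condition is necessary for every rule of rank $o(N)$, and we find the exact optimal constant whenever $J\sigma_r^2>1$. The Gaussian law is the only one for which no spike size suffices. Its optimal constant is asymptotic to $\sigma_r^{-2}$, and no fixed fraction of the rank or of the entries can be removed without loss. The lower bounds are worst-case over networks with biases.

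## 1 Introduction

Deep neural networks (DNNs) often have many more weights than their task requires, and random matrix theory suggests which ones to discard. A trained layer is modeled as $W=R+S$, where $R$ is left over from the random initialization and $S$ is a learned matrix of low rank [1, 4]. Marchenko–Pastur (MP) pruning deletes the singular values of $W$ that lie in the MP bulk. It needs no data.

The Pruning Theorem of [1] says that an object stays correctly classified after MP pruning if its classification confidence exceeds a threshold. The main term of this threshold is $\sqrt2\,\kappa\, g_\phi$, where $g_\phi$ is the norm of the layer's input times the spectral norms of the later layers. For a square Gaussian layer, $\kappa=\min\{f_W,2\}$ for an explicit $f_W$, which tends to $1$ as the spikes grow. The authors ask whether some other initialization makes this constant very small. Later work [2, 3] obtains small thresholds under additional norm conditions, which ensure that the rest of the network hardly reacts to $R$.

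We find the best constant $\kappa$ over all data-free rules of rank $o(N)$. Throughout, the layer is square, the entries of $R$ are i.i.d., and the spikes and the input are delocalized. Let $J\in[1,\infty]$ be the Fisher information of the normalized entries of $R$.

1. Every rule of bounded rank has $\kappa\ge1$. So for MP pruning itself, no i.i.d. initialization with a finite fourth moment gives a small constant.
2. Every non-Gaussian initialization allows $\kappa=0$, with rank tending to infinity arbitrarily slowly, once
$$\sigma_r^2\ \ge\ \frac{J+1}{J(J-1)}.$$
For the uniform initialization $J=\infty$, and every spike size qualifies.
3. For regular densities (Subsection 3.2), no rule of rank $o(N)$ has $\kappa=0$ below this threshold. If $J\sigma_r^2>1$, the optimal constant solves an explicit problem in the plane.
4. For the Gaussian initialization the optimal constant is $\sigma_r^{-2}+O(\sigma_r^{-3})$ and is never zero. Removing a fixed fraction of the entries, or quantizing to a bounded number of bits per weight, cannot give zero either.

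Work on denoising aims to recover $S$, by singular value shrinkage [4, 6] or by first applying the score function to each entry [7, 8, 9]. In particular, Montanari, Ruan and Yan [9] show that the minimax error in operator norm is $J^{-1/2}$. Recovering $S$ does not solve our problem, because $\|Rz\|\to1$ for a unit input $z$ and later layers can use this. Our rule instead reproduces the *distribution* of $Wz$, noise included. It succeeds when the error made in estimating $S$ fits inside the noise that the layer has to produce anyway.

Other theoretical results on compression use the data distribution or data-dependent stability properties [11, 12, 13]. The aim of matching a distribution appears in the rate–distortion–perception theory of [14]. Our algorithm combines the score transform of [7, 8, 9] with a Johnson–Lindenstrauss projection [15]. The optimal overlap used in the lower bound is known for a single estimator [7, 10], and we prove the version for subspaces that we need. To our knowledge, the threshold, the optimal constant and the Gaussian obstruction are new.

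Section 2 fixes the notation for DNNs. Section 3 gives the model and the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2 Background on Deep Learning

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Limits are as $N\to\infty$, and limits of random quantities are in probability. "W.h.p." means with probability tending to one.

A DNN $\phi$ maps an object $s$ to the logits
$$X(s)=\lambda\circ M_L\circ\cdots\circ\lambda\circ M_1(s),\qquad M_l(x)=W_lx+\beta_l,$$
where $\lambda$ is the coordinatewise absolute value, as in [1]. We prune one layer $W=W_b$ of size $N\times N$, whose input is $z=z(s)$.

Let $i(s)$ be the correct class. The *classification confidence* is $X_{i(s)}-\max_{j\ne i(s)}X_j$. We denote it by $\delta X(s,A)$ when $W_b$ is replaced by a matrix $A$. Following [1], put
$$g_\phi=g_\phi(s,b)=\|z\|\,\|W_{b+1}\|\cdots\|W_L\|.$$
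The confidence is a minimum of differences of two logits, and each difference is $\sqrt2$-Lipschitz in $X$. Hence, for $g_\phi>0$,
$$\delta X(s,A)=\sqrt2\,g_\phi\,F(Az/\|z\|)\quad\text{with } F \text{ 1-Lipschitz}.\tag{1}$$
If $g_\phi=0$, the confidence does not depend on $A$. Our upper bounds use only (1), so they also hold for ReLU networks.

## 3 The Spiked Model and the Pruning Algorithm

### 3.1 Assumptions on $R$, $S$ and the input

Let $W=R+S$.

**Assumption 1.** $R_{jl}=\xi_{jl}/\sqrt N$, where the $\xi_{jl}$ are independent copies of a fixed random variable $\xi$ with mean $0$ and variance $1$.

**Assumption 2.** $S=\sum_{i=1}^r\sigma_iu_iv_i^T$ is deterministic, with $r$ and $\sigma_1>\dots>\sigma_r>0$ fixed. The entries of $u_i$ and $v_i$, and the numbers $\langle u_i,u_j\rangle-\delta_{ij}$ and $\langle v_i,v_j\rangle-\delta_{ij}$, are at most $N^{-1/3}$ in absolute value.

**Assumption 3.** The object $s$, its class, and all parameters other than $W_b$ are deterministic. They may depend on $N$ and $S$. Moreover $z\neq0$ and $\|z\|_\infty\le N^{-1/3}\|z\|$.

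We call such a triple $(S,\phi,s)$ *admissible*.

### 3.2 The Fisher information of the initialization

Let $\mathcal C$ be the set of $C^2$ functions $f$ with $f,f',f''$ bounded, $\mathbb Ef(\xi)=0$ and $\mathbb Ef(\xi)^2=1$. In the variational form due to Huber [20], the Fisher information is
$$J=\sup_{f\in\mathcal C}\big(\mathbb Ef'(\xi)\big)^2 .$$
Always $J\ge1$, with equality exactly for the Gaussian law.

We call $\xi$ *regular* if it has a positive $C^3$ density $p$ whose score $\psi=-p'/p$ has bounded first and second derivatives. In that case $J=\mathbb E\psi(\xi)^2=\mathbb E\psi'(\xi)<\infty$. See Appendix A for these facts. The Gaussian, logistic and Student laws are regular.

### 3.3 Keeping the outliers and regenerating the noise

**Algorithm 1.** The parameters are an integer $k$, real numbers $m_i$, numbers $d_i\ge0$, $\tau\ge0$ and $\gamma\in(0,1)$, and a function $f\in\mathcal C$ such that $\theta_i:=\sigma_i\mathbb Ef'(\xi)>1$ for all $i$. Put
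$$\rho_i=\theta_i+\theta_i^{-1},\qquad q_i=1-\theta_i^{-2},\qquad t=\gamma^{-1}-\gamma.$$

1. Form the matrix $Y_{jl}=f(\sqrt N\,W_{jl})/\sqrt N$.
2. Let $u_i',v_i'$ be the singular vectors of $Y$ for the singular value nearest to $\rho_i$.
3. Form
$$B=\frac{\tau^2t}{\gamma}\,(t^2I+Y^TY)^{-1}+\sum_i\frac{d_i}{q_i}v_i'v_i'^T .$$
4. Draw $\Gamma_1\in\mathbb R^{N\times k}$ and $\Gamma_2\in\mathbb R^{k\times N}$ with independent $N(0,1/N)$ and $N(0,1/k)$ entries, respectively. Return
$$\widetilde W=\sum_i\frac{m_i}{q_i}u_i'v_i'^T+\Gamma_1\Gamma_2B^{1/2}.$$

The output has rank at most $r+k$, so it is described by $2N(r+k)$ parameters. Its first term carries the signal. Its second term generates noise, and $B$ sets the amount of noise for each input.

## 4 Main Results

### 4.1 The pruning constant of a rule

**Definition 4.1.** A *rule* $\Psi$ maps $W$, for each $N$, to an $N\times N$ matrix $\widetilde W$. It may use an independent random seed, the law of $\xi$ and the numbers $\sigma_i$. It sees neither the data nor the other layers.

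The *pruning constant* $\kappa(\Psi)$ is the infimum of all $\kappa>0$ such that
$$\sup_{(S,\phi,s)\text{ admissible}}\mathbb P\Big(\delta X(s,W)>\sqrt2\,\kappa\,g_\phi\ \text{ and }\ \delta X(s,\widetilde W)\le0\Big)\longrightarrow0 .$$
The rule is *lossless* if $\kappa(\Psi)=0$.

**Proposition 4.2.** *If the rank of $\widetilde W$ is bounded independently of $N$, then $\kappa(\Psi)\ge1$.*

The proof is in Subsection C.2. If $\mathbb E\xi^4<\infty$, then $\|R\|\to2$ [22], so MP pruning at level $2+\epsilon$ returns a matrix of rank at most $r$ w.h.p. Its constant is therefore at least $1$.

### 4.2 Key technical lemma: the pruned layer outputs signal plus Gaussian noise

Let $\eta\sim N(0,I_N/N)$. For random vectors, write $x\simeq y$ if they can be coupled so that $\|x-y\|\to0$.

**Lemma 4.3.** *Under Assumptions 1 and 2, run Algorithm 1 with $k\to\infty$ and the other parameters fixed. Let $z$ be deterministic unit vectors with $\|z\|_\infty\to0$ and $\langle v_i,z\rangle\to a_i$. Put $a_0^2=1-\sum_{i=1}^r a_i^2$. Then*
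$$Wz\simeq\sum_{i=1}^ra_i\sigma_iu_i+\eta,\qquad \widetilde Wz\simeq\sum_{i=1}^ra_im_iu_i+\nu\eta,$$
*where*
$$\nu^2=a_0^2\tau^2+\sum_{i=1}^ra_i^2\tilde n_i^2,\qquad \tilde n_i^2=\frac{m_i^2}{\theta_i^2-1}+\frac{\tau^2}{1+\gamma^2\theta_i^2}+d_i .$$

The proof is in Subsection B.3.

### 4.3 Optimal Pruning Theorem: the best constant at rank $o(N)$

For $J<\infty$ and $J\sigma^2>1$, let $\kappa_J(\sigma)$ be the least $\kappa\in[0,1]$ for which there are $m\in\mathbb R$ and $n\ge0$ with
$$(m-\sigma)^2+(n-1)^2\le\kappa^2,\qquad n^2\ge\frac{m^2}{J\sigma^2-1}+\frac{(1-\kappa)^2}{J\sigma^2+1}.\tag{2}$$
Both conditions weaken as $\kappa$ increases. They hold at $\kappa=1$ with $m=\sigma q$ and $n=1+\sigma\sqrt{q(1-q)}$, where $q=1-1/(J\sigma^2)$. So $\kappa_J(\sigma)$ is well defined. Put $\kappa_\infty(\sigma)=0$ and
$$\kappa_*=\max_{i}\kappa_J(\sigma_i).$$

**Theorem 4.4 (Optimal Pruning Theorem).** *Let Assumptions 1–3 hold.*

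*(a) Suppose $J\sigma_r^2>1$. For every sequence $k\to\infty$ there is a rule of rank at most $r+k$ such that, for every $\epsilon>0$,*
$$\sup_{(S,\phi,s)\text{ admissible}}\mathbb P\Big(|\delta X(s,\widetilde W)-\delta X(s,W)|>\sqrt2\,(\kappa_*+\epsilon)\,g_\phi\Big)\longrightarrow0 .$$
*In particular, its pruning constant is at most $\kappa_*$.*

*(b) Suppose $\xi$ is regular and $\Psi$ is a rule of rank $o(N)$. If $J\sigma_r^2>1$, then $\kappa(\Psi)\ge\kappa_*$. If $J\sigma_r^2\le1$, then $\kappa(\Psi)\ge\sigma_r$.*

The proof is in Subsections B.4 and C.5. Since $J\ge1$, the hypothesis $\sigma_r>1$ of [1] implies $J\sigma_r^2>1$.

At $\kappa=0$, condition (2) forces $(m,n)=(\sigma,1)$ and reduces to $J\sigma^2+1\le J(J\sigma^2-1)$. This gives the threshold.

**Corollary 4.5.** *Let Assumptions 1–3 hold, let $\xi$ be non-Gaussian, and put*
$$\sigma_*^2=\frac{J+1}{J(J-1)}\qquad(\sigma_*=0\text{ if }J=\infty).$$
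*If $\sigma_r\ge\sigma_*$, there is a lossless rule of rank at most $r+k$ for every sequence $k\to\infty$. If $\xi$ is regular and $\sigma_r<\sigma_*$, there is no lossless rule of rank $o(N)$.*

**Remark 4.1.** On the input $v_i$, the original layer returns a signal of size $\sigma_i$ and noise of size $1$. The pruned layer returns sizes $m$ and $n$. The second inequality in (2) lists two unavoidable sources of noise. The first is the error in estimating $u_i$. The second arises because generic inputs need noise of size at least $1-\kappa$, and this noise cannot be switched off exactly along the unknown vector $v_i$.

Algorithm 1 minimizes the second source by letting $t\to0$, which concentrates the first term of $B$ on the *smallest* singular values of $Y$. A different role for small singular values was observed in trained transformers in [5].

**Remark 4.2.** The lower bounds use networks with biases, in which the pruned layer comes first and the later layers depend on $S$. They concern thresholds of the form $\sqrt2\kappa g_\phi$. The threshold in [1] has a further term built from $\ell_1$ norms, which part (a) does not need. As in [1], $S$ does not depend on $R$, and we make no claim about the dynamics of training.

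### 4.4 Gaussian initialization: a lossless rule must keep the whole matrix

The next result places no restriction on the form of $\widetilde W$.

**Theorem 4.6.** *Let $\xi$ be Gaussian, and let $\Psi$ be any rule with $\kappa(\Psi)<\kappa\le1$. There are matrices $S$ satisfying Assumption 2 for which, w.h.p.,*
$$\frac1N\|\widetilde W-W\|_F^2\le(1+\sigma_r^2)(3+2/\sigma_r)\,\kappa .$$
*Consequently, for $\alpha<1$ and $C<\infty$, the pruning constant is bounded away from zero on each of the following classes:*

- *rules of rank at most $\alpha N$;*
- *rules whose output has at most $\alpha N^2$ non-zero entries;*
- *rules with at most $2^{CN^2}$ possible outputs.*

The proof is in Subsection C.6.

### 4.5 Examples of initializations

**Example 4.7.** All laws in the table are scaled to variance one.

| Law of $\xi$ | $J$ | Lossless pruning at rank $o(N)$ |
|---|---|---|
| Gaussian | $1$ | never |
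| Logistic | $\pi^2/9$ | iff $\sigma_r\ge\sigma_*\approx4.45$ |
| Student, 5 degrees of freedom | $5/4$ | iff $\sigma_r^2\ge36/5$ |
| Uniform, truncated Gaussian, $\pm1$ | $\infty$ | for every $\sigma_r>0$ |

**Example 4.8.** Let $J=1$ and let $\sigma$ be large. Taking $m=\sigma$ in (2) gives
$$\kappa_1(\sigma)\le\Big(\frac{\sigma^2}{\sigma^2-1}+\frac1{\sigma^2+1}\Big)^{1/2}-1=\sigma^{-2}+O(\sigma^{-4}).$$
Inserting $m\ge\sigma-\kappa$ and $n\le1+\kappa$ into (2) then gives $\kappa_1(\sigma)=\sigma^{-2}+O(\sigma^{-3})$. For the spike sizes $30,40,\dots,70$ considered in [1], we have $\kappa_*<0.0012$, whereas $f_W\approx1$.

### 4.6 Consequence for accuracy

**Corollary 4.9.** *Suppose $J\sigma_r^2>1$, and let $T'$ be a test set of any size with $(S,\phi,s)$ admissible for all $s\in T'$. For the rule of Theorem 4.4(a) and every $\epsilon>0$, the accuracy of the pruned DNN on $T'$ is w.h.p. at least*
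$$\frac{\#\{s\in T':\ \delta X(s,W)>\sqrt2(\kappa_*+\epsilon)g_\phi(s,b)\}}{\#T'}-\epsilon .$$

Indeed, the expected fraction of objects that violate the bound of Theorem 4.4(a) tends to zero, and Markov's inequality applies.

## References

[1] L. Berlyand, E. Sandier, Y. Shmalo, L. Zhang. Enhancing accuracy in deep learning using random matrix theory. arXiv:2310.03165.

[2] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via a combination of the Marchenko–Pastur distribution and regularization. arXiv:2503.01922.

[3] L. Berlyand, T. Bourdais, H. Owhadi, Y. Shmalo. Pruning deep neural networks via the Marchenko–Pastur distribution. arXiv:2606.02608.

[4] M. Staats, M. Thamm, B. Rosenow. Boundary between noise and information applied to filtering neural network weight matrices. *Phys. Rev. E* 108, 2023.

[5] M. Staats, M. Thamm, B. Rosenow. Small singular values matter: a random matrix analysis of transformer models. arXiv:2410.17770.

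[6] M. Gavish, D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63, 2017.

[7] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.

[8] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.

[9] A. Montanari, F. Ruan, J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

[10] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[11] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

[12] H. El Cheairi, D. Gamarnik, R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288.

[13] W. Gao, Y.-H. Liu, C. Wang, S. Oh. Rate distortion for model compression: from theory to practice. arXiv:1810.06401.

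[14] Y. Blau, T. Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. *ICML*, 2019.

[15] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[16] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[17] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[20] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

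[21] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[22] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[23] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

## Appendix A: Known results on random matrices and estimation

For a matrix $Z$, write $\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, and define $\mathcal Y$ from $Y$ in the same way. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$. Its transform $\mathfrak m(\omega)=\int(\omega-x)^{-1}d\mu_{sc}(x)$ satisfies $\mathfrak m+1/\mathfrak m=\omega$.

**Theorem A.1 (isotropic law; [17, Section 3.3], [22]).** *Let $Z$ be $N'\times N$ with $N-2\le N'\le N$. Suppose the entries of $\sqrt NZ$ are independent copies of a bounded variable with mean $0$ and variance $1$. Then $\|Z\|\to2$. For continuous $h$ and $\epsilon,D>0$, for large $N$ and all deterministic unit vectors $x,y$,*
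$$\mathbb P\Big(\|Z\|\le3,\ \Big|x^Th(\mathcal Z)y-\langle x,y\rangle\int h\,d\mu_{sc}\Big|>\epsilon\Big)\le N^{-D}.$$

In [17] this is stated for resolvents. Cauchy's formula gives it for polynomials, and uniform approximation gives it for continuous $h$.

**Theorem A.2 (decorrelation by a Gaussian observation; [18, 23]).** *Let $x$ be a Gaussian vector, $\mathcal D$ arbitrary data, and $w$ a standard Gaussian vector independent of $(x,\mathcal D)$. Put $C_t=\mathrm{Cov}(x\mid\mathcal D,\sqrt t\,x+w)$. Then $\frac d{dt}\mathbb E\operatorname{tr}C_t=-\mathbb E\|C_t\|_F^2$. In particular, $\int_0^\infty\mathbb E\|C_t\|_F^2\,dt\le\mathbb E\|x\|^2$.*

**Theorem A.3 (van Trees inequality; [19]).** *Let $\xi$ be regular, $x\sim N(0,1)$, and $a\in\mathbb R^N$ deterministic. Observe $xa+(\xi_1,\dots,\xi_N)$ and $\sqrt t\,x+w$, where $w\sim N(0,1)$ and all variables are independent. Every estimator of $x$ has mean squared error at least $(1+t+J\|a\|^2)^{-1}$.*

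We also recall why the standard facts about $J$ hold.

By truncation and scaling, $(\mathbb Ef'(\xi))^2\le J\operatorname{Var}f(\xi)$ for $f(x)=x+\epsilon h(x)$, with $h\in C_c^\infty$ and $\epsilon$ small. Taking $\epsilon=0$ gives $J\ge1$. If $J=1$, the terms of order $\epsilon$ give $\mathbb Eh'(\xi)=\mathbb E\xi h(\xi)$, which is Stein's characterization of the Gaussian law.

For regular $\xi$, integration by parts gives $\mathbb Ef'=\mathbb Ef\psi$ and $\mathbb E\psi'=\mathbb E\psi^2$. Cauchy–Schwarz and truncation of $\psi$ then give $J=\mathbb E\psi^2$. For the last row of Example 4.7, narrow bump functions at an endpoint of the support give $J=\infty$.

## Appendix B: Proof of the key lemma and of the upper bound

### B.1 The outliers and the smallest singular values

Let $Z$ be as in Theorem A.1, and put $G(\omega)=(\omega-\mathcal Z)^{-1}$. Let $(u_i)$ and $(v_i)$ be deterministic families whose Gram matrices tend to the identity, and let $\theta_1>\dots>\theta_r>1$. Define $\zeta_i$ and $h_i$ by
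$$G(\rho_i)\binom{u_i}{v_i}=\binom{\theta_i^{-1}(u_i+\zeta_i)}{h_i}.$$
The following computation is in the manner of [16].

**Lemma B.1.** *Let $Y=Z+\sum_i\theta_iu_iv_i^T+E$ with $\|E\|\to0$. With a suitable sign for each pair $(u_i',v_i')$, the following hold.*

*(i) $u_i'=\sqrt{q_i}\,(u_i+\zeta_i)+o(1)$ and $v_i'=\sqrt{\theta_i^2-1}\,h_i+o(1)$ in norm.*

*(ii) Both $\langle\zeta_i,\zeta_j\rangle$ and $\langle h_i,h_j\rangle$ tend to $\delta_{ij}/(\theta_i^2-1)$. Also $\|h_i-v_i/\theta_i\|_\infty\to0$.*

*(iii) For deterministic unit vectors $z$ with $\langle v_i,z\rangle\to a_i$, we have $\langle v_i',z\rangle\to\sqrt{q_i}\,a_i$ and*
$$\frac t\gamma\,z^T(t^2I+Y^TY)^{-1}z\to a_0^2+\sum_{i=1}^r\frac{a_i^2}{1+\gamma^2\theta_i^2}.$$

*Proof.* Put $w_i^\pm=(u_i,\pm v_i)/\sqrt2$. Then
$$\mathcal Y=\mathcal Z+\sum_{i,\pm}\pm\theta_iw_i^\pm w_i^{\pm T}+o(1).$$
By Theorem A.1, the $2r\times2r$ matrix of $G(\omega)$ in these vectors tends to $\mathfrak m(\omega)I$. By equicontinuity, this holds uniformly on compact sets disjoint from $[-2,2]$. The Woodbury identity therefore gives
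$$(\omega-\mathcal Y)^{-1}=G+\sum_{i,\pm}\frac{\pm\theta_i}{1\mp\theta_i\mathfrak m}\,Gw_i^\pm w_i^{\pm T}G+o(1)\tag{3}$$
in operator norm, uniformly on compact sets that also avoid the points $\pm\rho_i$.

We have $\mathfrak m(\rho_i)=1/\theta_i$ and $-\mathfrak m'(\rho_i)=1/(\theta_i^2-1)$. Integrate (3) over a small circle around $\rho_i$. The corresponding spectral projection of $\mathcal Y$ is
$$(\theta_i^2-1)\,G(\rho_i)w_i^+w_i^{+T}G(\rho_i)+o(1).$$
Since $\|G(\rho_i)w_i^+\|^2\to1/(\theta_i^2-1)$, this projection has rank one w.h.p. Its range is spanned by $(u_i',v_i')/\sqrt2$, which proves (i).

Theorem A.1 gives $\langle\zeta_i,u_j\rangle\to0$ and $\langle h_i,z\rangle\to a_i/\theta_i$. With a union bound over coordinates, it also gives $\|h_i-v_i/\theta_i\|_\infty\to0$. Part (i) and the orthonormality of the singular vectors now give (ii) and the first limit in (iii).

Finally, by (3), the quadratic form of $(\omega-\mathcal Y)^{-1}$ at $(0,z)$ tends to
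$$\mathfrak m\Big(a_0^2+\sum_{i=1}^r\frac{a_i^2}{1-\theta_i^2\mathfrak m^2}\Big).$$
At $\omega=\mathrm it$ this form equals $-\mathrm it\,z^T(t^2I+Y^TY)^{-1}z$, and $\mathfrak m=-\mathrm i\gamma$. ∎

### B.2 An Approximation Lemma: the error in the left singular vectors is Gaussian

**Lemma B.2.** *Let $N'=N$ and $\|v_i\|_\infty\to0$. For fixed numbers $c_i$, put $\zeta=\sum_ic_i\zeta_i$ and $\varsigma^2=\sum_ic_i^2/(\theta_i^2-1)$. Then $\zeta\simeq\varsigma\eta$.*

*Proof.* **Step 1: exchangeability.** W.h.p., $\zeta_i$ is a linear function of $(u_i,v_i)$ with bounded norm. Rounding the entries of each $\sqrt Nu_i$ to multiples of $1/\log N$ therefore changes $\zeta$ by $o(1)$. Assume this has been done.

Group the indices $j$ into classes according to the value of $(u_{1j},\dots,u_{rj})$. The rows of $Z$ are i.i.d., so the law of $\zeta$ is invariant under permutations within classes.

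For a pair $T$ of row indices, Theorem A.1 gives $\theta_iG(\rho_i)_{TT}\to I_2$. The law of this block does not depend on $T$. Choose $K_N\to\infty$ with $K_N\le\log N$, so slowly that $K_N\|\theta_iG(\rho_i)_{TT}-I_2\|\to0$.

Call a class *good* if it has at least $\sqrt N$ elements and $\sqrt N\max_i|u_{ij}|\le K_N$ on it. The second condition fails for $O(N/K_N^2)$ indices, and it holds for $O(\log^{2r}N)$ classes. So the good classes contain $N-o(N)$ indices.

**Step 2: two coordinates.** Let $T$ be any sequence of pairs from good classes, and let $Z_T$ be the corresponding two rows of $Z$. Define $h_i^{(T)}$ like $h_i$, after deleting these rows from $Z$ and these entries from $u_i$. The Schur complement formula gives
$$(u_i+\zeta_i)_T=\theta_iG(\rho_i)_{TT}\big((u_i)_T+Z_Th_i^{(T)}\big).$$
The vectors $h_i^{(T)}$ are independent of $Z_T$ and have bounded norm w.h.p. Hence
$$\sqrt N\zeta_T=\sqrt NZ_Th+o(1),\qquad h=\sum_ic_ih_i^{(T)}.$$
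By Lemma B.1(ii) with $N'=N-2$, we have $\|h\|\to\varsigma$ and $\|h\|_\infty\to0$. Lindeberg's theorem, applied conditionally on $h$, shows that $\sqrt N\zeta_T$ converges in law to $N(0,\varsigma^2I_2)$.

**Step 3: coupling.** By Step 2 and Chebyshev's inequality, the empirical law of $\sqrt N\zeta_j$ over any sequence of good classes converges weakly in probability to $N(0,\varsigma^2)$. The same is true for $\varsigma\eta$.

Sort both vectors within each class, and then apply to both the same uniformly random permutation within classes. By Step 1 this is a coupling of $\zeta$ and $\varsigma\eta$. Weak convergence implies convergence of quantile functions in measure. So there is a random set $A$ of $o(N)$ indices such that
$$\max_{j\notin A}\sqrt N\,|\zeta_j-\varsigma\eta_j|\to0 .$$
Any $o(N)$ coordinates of $\eta$ have total norm $o(1)$. Thus $\|\eta_A\|\to0$ and $\|\zeta_{A^c}\|\to\varsigma$. Lemma B.1(ii) gives $\|\zeta\|\to\varsigma$, so $\|\zeta_A\|\to0$ as well. Therefore $\|\zeta-\varsigma\eta\|\to0$. ∎

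### B.3 Proof of Lemma 4.3

The coordinates of $\sqrt NRz$ are i.i.d. with variance one. By Lindeberg's theorem their law tends to $N(0,1)$ weakly, hence also in quadratic Wasserstein distance. Coupling them one at a time gives $Rz\simeq\eta$. This proves the first claim.

For the second claim, put $Z_{jl}=f(\xi_{jl})/\sqrt N$ and $A_{jl}=f'(\xi_{jl})-\mathbb Ef'(\xi)$. Taylor's formula gives
$$Y=Z+\sum_i\theta_iu_iv_i^T+\sum_i\sigma_i\operatorname{diag}(u_i)\,A\operatorname{diag}(v_i)+E',\qquad |E'_{jl}|\le C\sqrt N\,S_{jl}^2 .$$
W.h.p. $\|A\|=O(\sqrt N)$, so the third term has norm $O(N^{-1/6})$. Also
$$\|E'\|_F^2\le C^2N\max_{j,l}S_{jl}^2\,\|S\|_F^2=O(N^{-1/3}).$$
Thus Lemma B.1 applies.

We can write $\Gamma_1\Gamma_2B^{1/2}z=\|\Gamma_2B^{1/2}z\|\,\eta'$, where $\eta'$ is a copy of $\eta$ independent of $(R,\Gamma_2)$. Given $R$, the square of the scalar factor is $z^TBz$ times a $\chi^2_k/k$ variable, and the latter tends to one. By Lemma B.1,
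$$\widetilde Wz=\sum_{i=1}^ra_im_i(u_i+\zeta_i)+\Big(a_0^2\tau^2+\sum_{i=1}^ra_i^2\Big(\frac{\tau^2}{1+\gamma^2\theta_i^2}+d_i\Big)\Big)^{1/2}\eta'+o(1).$$
Apply Lemma B.2 with $c_i=a_im_i$, and add the two independent Gaussian vectors. ∎

### B.4 Proof of Theorem 4.4(a)

If $J=\infty$, replace it by a value $(\mathbb Ef'(\xi))^2$ so large that (2) holds with $\kappa=0$ for every $\sigma_i$.

For each $i$, choose $(m_i,n_i)$ satisfying (2) with $\sigma=\sigma_i$ and $\kappa=\kappa_*$. Put
$$\tau=1-\kappa_*,\qquad d_i=n_i^2-\frac{m_i^2}{J\sigma_i^2-1}-\frac{\tau^2}{J\sigma_i^2+1}\ \ge0 .$$
Fix $\epsilon>0$. Choose $f$ with $\mathbb Ef'(\xi)$ close to $\sqrt J$, and $\gamma$ close to $1$, so that $\theta_i>1$ and $|\tilde n_i-n_i|\le\epsilon/2$ for all $i$.

Take any sequence of admissible triples, and normalize $z$ as in (1). Passing to a subsequence, assume $\langle v_i,z\rangle\to a_i$. Put $x=\sum_ia_i\sigma_iu_i$ and $\tilde x=\sum_ia_im_iu_i$.

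By the Gaussian Poincaré inequality, a 1-Lipschitz function of $\eta$ has variance at most $1/N$. Lemma 4.3 therefore gives
$$F(Wz)-\mathbb EF(x+\eta)\to0,\qquad F(\widetilde Wz)-\mathbb EF(\tilde x+\nu\eta)\to0 .$$
The squared difference of the two expectations is at most
$$\mathbb E\|x-\tilde x+(1-\nu)\eta\|^2=\sum_{i=1}^ra_i^2(m_i-\sigma_i)^2+(\nu-1)^2+o(1).$$
By the triangle inequality in $\mathbb R^{r+1}$,
$$(\nu-1)^2\le a_0^2(\tau-1)^2+\sum_{i=1}^ra_i^2(\tilde n_i-1)^2 .$$
So the squared difference is at most $(\kappa_*+\epsilon/2)^2+o(1)$.

The sequence of triples was arbitrary, so (1) proves the uniform bound for this $\epsilon$. To obtain one rule for all $\epsilon$, use at width $N$ the rule built for $\epsilon=1/j(N)$, where $j(N)\to\infty$ sufficiently slowly. ∎

## Appendix C: Proofs of the lower bounds

Every lower bound that we claim for $\kappa(\Psi)$ is at most $1$. We may therefore fix $\kappa$ with $\kappa(\Psi)<\kappa\le1$ throughout this appendix.

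### C.1 A DNN that measures signal and noise

For a unit vector $e$ and a real number $c$, put $P=I-ee^T$ and
$$D_c(y)=\sqrt{(\langle e,y\rangle-c)^2+(\|Py\|-1)^2}.$$

**Lemma C.1.** *There is $\delta>0$ such that*
$$\mathbb P\big(D_c(Wz)\le\delta,\ D_c(\widetilde Wz)>\kappa\big)\to0,$$
*uniformly over $e$, $c$, matrices $S$ satisfying Assumption 2, and unit vectors $z$ with $\|z\|_\infty\le N^{-1/3}$.*

*Proof.* We build a network that approximates $D_c$ and whose weight matrices have norm at most one. Computing a norm by repeated absolute values is in the spirit of [21]. On a bounded set, $|x+\beta|-\beta=x$ for large $\beta$. So biases let us carry any coordinates unchanged through an activation.

Put $c_0=\sqrt{2/\pi}$ and $c_1=\sqrt{1-c_0^2}$. For every dimension $n$ and $\epsilon'>0$ there is an $n'\times n$ matrix $Q$ with $\|Q\|\le1$ such that, for all $y$,
$$\|Qy\|\ge(1-\epsilon')\|y\|,\qquad \big|\,\|Qy\|_1/\sqrt{n'}-c_0\|y\|\,\big|\le\epsilon'\|y\| .$$
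Indeed, a Gaussian matrix divided by its norm works for large $n'$, by the uniform law of large numbers on the sphere.

Split $\lambda(Qy)$ isometrically into its coordinate $t_1$ along the constant unit vector and the orthogonal remainder $y'$. Then
$$t_1=(c_0+O(\epsilon'))\|y\|,\qquad \|y'\|=(c_1+O(\epsilon'))\|y\|.$$
Repeat this on $y'$, carrying $t_1$ along. After $d$ rounds we have $t_j=(c_0c_1^{j-1}+O_d(\epsilon'))\|y\|$ for $j\le d$. The linear form $\sum_jc_0c_1^{j-1}t_j$ has norm at most one, and its value is $(1-c_1^{2d}+O_d(\epsilon'))\|y\|$.

So for each $\epsilon\in(0,1)$ there is a network $\mathcal N$ with $|\mathcal N(y)-\|y\||\le\epsilon\|y\|$ on any prescribed bounded set. Its depth depends only on $\epsilon$. Two such networks give
$$\widehat D(y)=\mathcal N\big(\langle e,y\rangle-c,\ \mathcal N(Py)-1\big)\ge0,\qquad |\widehat D-D_c|\le3\epsilon(1+D_c).$$

Choose $\kappa(\Psi)<\kappa'<\kappa''<\kappa$. Let the pruned layer be the first layer, and let $s=z$ have class $1$. Choose a ball that contains $Wz$ and $\widetilde Wz$ with probability at least $1-1/N$. Take the biases large enough for the construction to be valid on this ball.

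If $y$ denotes $Wz$ or $\widetilde Wz$, let the logits be
$$X=\lambda\big((1+\ell,\,1-\ell)/\sqrt2\big),\qquad \ell=\kappa''-\widehat D(y).$$
Then $g_\phi\le1$. The confidence has the sign of $\ell$, and equals $\sqrt2\,\ell$ when $|\ell|\le1$.

For small $\epsilon$ and $\delta$, the inequality $D_c(y)\le\delta$ implies $\delta X>\sqrt2\kappa'g_\phi$, and $D_c(y)>\kappa$ implies $\delta X<0$. The claim now follows from Definition 4.1. ∎

### C.2 A random spike, and the proof of Proposition 4.2

Fix an index $i$ and put $\sigma=\sigma_i$. Choose the other spikes deterministically, with orthonormal delocalized vectors, and call their sum $S_0$. Let $u,v,v^0$ be independent $N(0,I_N/N)$ vectors, independent of $R$ and of the seed. Put
$$S=S_0+\sigma uv^T,\qquad e=u/\|u\| .$$
W.h.p., $S$ satisfies Assumption 2, and $v/\|v\|$ and $v^0/\|v^0\|$ are allowed inputs in Lemma C.1.

By the first claim of Lemma 4.3, $D_\sigma(Wv)\to0$ and $D_0(Wv^0)\to0$. Apply Lemma C.1 conditionally on $(u,v,v^0)$, with a slightly smaller $\kappa$. Since $\|v\|,\|v^0\|\to1$, w.h.p.
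$$D_\sigma(\widetilde Wv)\le\kappa,\qquad 1-\kappa\le\|P\widetilde Wv^0\|\le1+\kappa .\tag{4}$$
Given $(\widetilde W,u)$, the second moment of $\|P\widetilde Wv^0\|$ is $\|P\widetilde W\|_F^2/N$. Hence
$$\|P\widetilde W\|_F^2/N\ge(1-\kappa)^2-o(1).\tag{5}$$

*Proof of Proposition 4.2.* Suppose the rank is at most a fixed $k$ and $\kappa(\Psi)<\kappa<1$. Given $(\widetilde W,u)$, the variable $\|P\widetilde Wv^0\|^2$ has the law of $\sum_{j\le k}b_jw_j^2$, with $b_j\ge0$ and independent standard normal $w_j$.

If some $b_j\ge1$, it exceeds $4$ with probability at least $\mathbb P(|w_1|>2)$. Otherwise it is below $(1-\kappa)^2$ with probability at least $\mathbb P(\chi_k^2<(1-\kappa)^2)$. This contradicts (4). ∎

From now on $\xi$ is regular. Put
$$\theta^2=J\sigma^2,\qquad q=\max\{0,1-\theta^{-2}\},\qquad x=\sqrt Nu,\qquad y=\sqrt Nv.$$
Knowing $W$ is the same as knowing
$$\Xi=\sqrt N(W-S_0)=\sigma xy^T/\sqrt N+(\xi_{jl}).$$

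### C.3 The vector $v$ remains uncertain in every direction

Let $\mathcal F$ be generated by $W$, $u$ and the seed. Write $\mathbb E_{\mathcal F}$ for conditional expectation, and put $\bar v=\mathbb E_{\mathcal F}v$.

**Lemma C.2.** *For $\mathcal F$-measurable matrices $A$,*
$$\mathbb E_{\mathcal F}\|Av\|^2=\|A\bar v\|^2+\frac{1+o(1)}{1+\theta^2}\,\frac{\|A\|_F^2}N .$$
*If $\|Av\|$ is w.h.p. bounded by a constant, then so is $\mathbb E_{\mathcal F}\|Av\|^4$.*

*Proof.* Given $\mathcal F$, the $y_j$ are independent, with densities proportional to $\exp(-V_j)$, where
$$V_j(a)=a^2/2-\sum_l\log p(\Xi_{lj}-\sigma u_la).$$
Then
$$V_j''(a)=1+\sigma^2\sum_lu_l^2\,\psi'\big(\xi_{lj}+\sigma u_l(y_j-a)\big).$$

Put $\Delta_j=V_j''(y_j)-1-\theta^2$. This is an average of $N$ centered i.i.d. variables with all moments finite, so each of its $L^p$ norms is $O(N^{-1/2})$. Since $\psi''$ is bounded,
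$$V_j'(y_j)=V_j'(0)+(1+\theta^2)y_j+\varepsilon_j,\qquad |\varepsilon_j|\le|y_j||\Delta_j|+Cy_j^2\sum_l|u_l|^3 .\tag{6}$$
Thus $\mathbb E\sum_j(\varepsilon_j^4+\Delta_j^4)=O(1/N)$, and so $\max_j\mathbb E_{\mathcal F}(\varepsilon_j^4+\Delta_j^4)\to0$.

The density $p$ is bounded, because $\int|p'|=\mathbb E|\psi|<\infty$. So the conditional densities have Gaussian tails, and we may integrate by parts. With all functions evaluated at $y_j$, this gives, uniformly in $j$,
$$\mathbb E_{\mathcal F}V_j'=0,\qquad \mathbb E_{\mathcal F}V_j'^2=\mathbb E_{\mathcal F}V_j''=1+\theta^2+o(1),\qquad \mathbb E_{\mathcal F}V_j'^4=3\,\mathbb E_{\mathcal F}V_j'^2V_j''=O(1).$$
The last bound holds w.h.p., since $|V_j''|\le1+C\|u\|^2$.

The number $V_j'(0)$ is $\mathcal F$-measurable. So (6) shows that the $y_j$ have conditional variance $(1+o(1))/(1+\theta^2)$ and bounded conditional central fourth moments, uniformly in $j$. The first claim follows by independence.

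Independence also gives $\mathbb E_{\mathcal F}\|Av\|^4\le C(\mathbb E_{\mathcal F}\|Av\|^2)^2$ w.h.p. By the Paley–Zygmund inequality, $\|Av\|^2\ge\frac12\mathbb E_{\mathcal F}\|Av\|^2$ with conditional probability at least $1/(4C)$. If $\|Av\|$ is bounded w.h.p., this bounds the conditional second moment, and hence the fourth. ∎

### C.4 A subspace of dimension $o(N)$ captures at most a fraction $q$ of $u$

**Lemma C.3.** *Let $\Pi$ be an orthogonal projection of rank at most $k=o(N)$, determined by $W$ and the seed. Then $\limsup\mathbb E\|\Pi u\|^2\le q$.*

*Proof.* **Step 1: decorrelation.** Fix $\delta>0$. Let $\mathcal G$ be generated by $\Xi$ and $\sqrt t\,(x,y)+w$, where $w$ is an independent standard Gaussian vector. Let $\mathcal G'\subset\mathcal G$ omit the first row of $\Xi$ and the noisy observation of $x_1$.

Apply Theorem A.2 to $(x,y)$ and to $(x_2,\dots,x_N,y)$. It gives $t=t_N\in[0,\delta]$ such that
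$$\mathbb E\|\mathrm{Cov}(u\mid\mathcal G)\|_F^2+\mathbb E\|\mathrm{Cov}(v\mid\mathcal G')\|_F^2\le\frac4{\delta N}.\tag{7}$$
Put $Q_N=\mathbb E\|\mathbb E[u\mid\mathcal G]\|^2$. The model is invariant under transposition, so also $Q_N=\mathbb E\|\mathbb E[v\mid\mathcal G]\|^2$. Since $\|\Pi\|_F\le\sqrt k$,
$$\mathbb E\|\Pi u\|^2\le Q_N+\mathbb E\operatorname{tr}\big(\Pi\,\mathrm{Cov}(u\mid\mathcal G)\big)\le Q_N+2\sqrt{k/(\delta N)} .\tag{8}$$
By exchangeability of the rows, $1-Q_N=\mathbb E(x_1-\mathbb E[x_1\mid\mathcal G])^2$.

**Step 2: replacing $v$ by its mean in one row.** The first row of $\Xi$ is $\sigma x_1v+\xi_{1\cdot}$, and $(x_1,\xi_{1\cdot})$ is independent of $(v,\mathcal G')$. Put $\hat v=\mathbb E[v\mid\mathcal G']$. We claim that replacing this row by $\sigma x_1\hat v+\xi_{1\cdot}$ changes the joint law of $x_1$ and all observations by $o(1)$ in total variation.

For $|a|,|b|\le1$, the mixed second difference of $\log p$ gives
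$$K(a,b):=\int\frac{p(\omega-a)p(\omega-b)}{p(\omega)}\,d\omega=\mathbb E\exp\Big(\int_0^a\!\!\int_0^b\psi'(\xi+a'+b')\,db'\,da'\Big).$$
Since $\psi'$ and $\psi''$ are bounded,
$$K(a,b)=1+Jab+O\big(|ab|(|a|+|b|)\big).$$

Fix the value of $x_1$ and put $d=\sigma x_1(v-\hat v)$. Let $H$ be the event that $\|v-\hat v\|\le3$ and $\|v-\hat v\|_\infty\le N^{-1/3}$. It holds w.h.p., by Jensen's inequality and the facts that $\|v\|\to1$ in $L^1$ and $\mathbb E\|v\|_\infty=o(N^{-1/3})$.

Given $\mathcal G'$, let $\Lambda$ be the density of the law of $d+\xi_{1\cdot}$ restricted to $H$, with respect to the law of $\xi_{1\cdot}$. Its mean is $\mathbb P(H\mid\mathcal G')\to1$. Let $(d',H')$ be a conditionally independent copy of $(d,H)$. The second moment of $\Lambda$ is
$$\mathbb E\Big[1_H1_{H'}\prod_jK(d_j,d_j')\,\Big|\,\mathcal G'\Big]\le(1+o(1))\,\mathbb E\big[1_H1_{H'}\exp(J\langle d,d'\rangle)\,\big|\,\mathcal G'\big].$$
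On $H\cap H'$ the exponent is bounded. By (7),
$$\mathbb E[\langle d,d'\rangle^2\mid\mathcal G']=\sigma^4x_1^4\,\|\mathrm{Cov}(v\mid\mathcal G')\|_F^2\to0 .$$
So the second moment is at most $1+o(1)$, and $\Lambda\to1$ in conditional $L^2$. The conditional total variation distance therefore tends to zero. Averaging over $\mathcal G'$ and $x_1$ proves the claim.

**Step 3: a closed inequality for $Q_N$.** In the modified model, apply Theorem A.3 conditionally on $\mathcal G'$. By Jensen's inequality and $\mathbb E\|\hat v\|^2\le Q_N$, every estimator of $x_1$ has mean squared error at least $(1+\delta+\theta^2Q_N)^{-1}$.

Now clip the estimator $\mathbb E[x_1\mid\mathcal G]$ to $[-M,M]$. Its fourth moment is at most $3$, so in the original model clipping changes its risk by an amount that vanishes as $M\to\infty$, uniformly in $N$. For fixed $M$, the risks of the clipped estimator in the two models differ by $o(1)$. This follows from Step 2, since $x_1$ is Gaussian in both. Hence
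$$1-Q_N\ge\frac1{1+\delta+\theta^2Q_N}-o(1).$$
Let $N\to\infty$ and then $\delta\to0$. Every limit point $Q$ satisfies $Q(\theta^2-1-\theta^2Q)\ge0$, so $Q\le q$. Now use (8). ∎

### C.5 Proof of Theorem 4.4(b)

Define the $\mathcal F$-measurable quantities
$$m=\langle e,\widetilde W\bar v\rangle,\qquad w=\|P\widetilde W\bar v\|,\qquad n=\big(\mathbb E_{\mathcal F}\|P\widetilde Wv\|^2\big)^{1/2}.$$
By (4), $\|\widetilde Wv\|\le\sigma+2$ w.h.p. The fourth moment bound of Lemma C.2 then turns (4) into $\mathbb E_{\mathcal F}D_\sigma(\widetilde Wv)^2\le\kappa^2+o(1)$. By Jensen's inequality and the triangle inequality in conditional $L^2$,
$$(m-\sigma)^2+(n-1)^2\le\kappa^2+o(1).\tag{9}$$
Lemma C.2 with $A=P\widetilde W$, together with (5), gives
$$n^2\ge w^2+\frac{(1-\kappa)^2}{1+\theta^2}-o(1).\tag{10}$$

Let $\Pi$ project onto the range of $\widetilde W$. Then
$$m^2=\langle\Pi e,\widetilde W\bar v\rangle^2\le\|\Pi e\|^2(m^2+w^2).$$
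By Lemma C.3 and Markov's inequality, for each $\epsilon>0$ the event $\|\Pi e\|^2\le q+\epsilon$ has probability bounded away from zero. For large $N$ it therefore meets the event on which (9) and (10) hold with error at most $\epsilon$.

Let $\epsilon\to0$. By compactness, there are numbers $m,n,w$ that satisfy (9) and (10) without error terms, and also
$$(1-q)m^2\le qw^2 .$$
If $\theta>1$, this says $w^2\ge m^2/(\theta^2-1)$. So (2) holds, and $\kappa\ge\kappa_J(\sigma_i)$. If $\theta\le1$, then $q=0$ and $m=0$, so (9) gives $\kappa\ge\sigma_i$. The index $i$ and the number $\kappa>\kappa(\Psi)$ were arbitrary. ∎

### C.6 Proof of Theorem 4.6

Use the random spike with $i=r$. Given $W$, $v$ and the seed, the vector $u$ is Gaussian, with covariance at most $I/N$ and mean
$$\frac{\sigma\,(W-S_0)v}{1+\sigma^2\|v\|^2}.$$
Now put $m=\langle e,\widetilde Wv\rangle$ and $n=\|P\widetilde Wv\|$. Since $\|\widetilde Wv\|\le\sigma+2$ w.h.p. and $S_0v\to0$,
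$$m=\frac{\sigma}{1+\sigma^2}\langle Wv,\widetilde Wv\rangle+o(1).$$
Also $\|Wv\|^2\to1+\sigma^2$. Using (4) in the last step,
$$\begin{aligned}\|(\widetilde W-W)v\|^2&=m^2+n^2+1+\sigma^2-2(\sigma+\sigma^{-1})m+o(1)\\&=(m-\sigma)^2+(n-1)^2+2(n-1)-2(m-\sigma)/\sigma+o(1)\\&\le\kappa^2+2\kappa\sqrt{1+\sigma^{-2}}+o(1).\end{aligned}$$

Apply Lemma C.2 with $A=\widetilde W-W$ and $\theta=\sigma$. Its second claim transfers this bound to $\mathbb E_{\mathcal F}\|Av\|^2$. Its first claim then gives
$$\frac1N\|\widetilde W-W\|_F^2\le(1+\sigma^2)\big(\kappa^2+2\kappa\sqrt{1+\sigma^{-2}}\big)+o(1).$$
The constant on the right is strictly smaller than $(1+\sigma^2)(3+2/\sigma)\kappa$. By averaging over $(u,v)$, the stated bound holds w.h.p. for some deterministic matrices $S$ satisfying Assumption 2.

It remains to show that in each of the three classes $\|\widetilde W-W\|_F^2\ge cN$ w.h.p., for some $c>0$ depending only on $\alpha$ or $C$.

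- For rank at most $\alpha N$, use the Eckart–Young theorem. The limiting singular value law of $W$ is the quarter-circle law [22], which has no atom at zero.
- The entries of $\sqrt NW$ are independent, with densities at most one. So w.h.p. at most $(1-\alpha)N^2/2$ of them have modulus below $(1-\alpha)/8$. A matrix with at least $(1-\alpha)N^2$ zeros is then at squared distance at least $(1-\alpha)^3N/128$ from $W$.
- For a fixed matrix $A$, bounding the Gaussian density by its maximum gives $\mathbb P(\|W-A\|_F^2\le cN)\le(3c)^{N^2/2}$. For small $c$, a union bound over $2^{CN^2}$ matrices completes the proof. ∎
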